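# A SHORT PROOF OF THE MAIN PROPERTIES OF CHEN'S MERIT FUNCTION FOR THE SECOND-ORDER CONE COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** J.-S. Chen studied a merit function for the second-order cone complementarity problem (SOCCP), obtained by adding a weighted penalty to the Fischer–Burmeister merit function. He showed that it is continuously differentiable and vanishes exactly at complementary pairs. For a positive weight, he also obtained a global error bound for solvable strongly monotone problems, and bounded level sets for strictly feasible monotone problems. We give a short, self-contained proof of all these results, including the smoothness of the Fischer–Burmeister term, which Chen quotes from earlier work. One gradient formula covers the interior of the cone, its boundary and its vertex, and the proof applies directly to products of cones. We also correct a sign error in the explicit boundary formula for the gradient.

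**Key words:** second-order cone, complementarity, merit function, error bound, level set

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for a vector $\zeta$ with

$$\zeta\in\mathcal K,\qquad F(\zeta)\in\mathcal K,\qquad \langle F(\zeta),\zeta\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$ with $n_1+\cdots+n_m=n$, where

$$\mathcal K^{l}=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid \|x_2\|\le x_1\},\qquad \mathcal K^1=\mathbb R_+ .$$

The Jordan product is defined in each block by $x\circ y=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$. Its identity $e$ equals $(1,0,\dots,0)$ in each block, so $\|e\|=\sqrt m$. We write $x^2=x\circ x$, denote by $w^{1/2}$ the square root in $\mathcal K$ of $w\in\mathcal K$, and denote by $x_+$ the Euclidean projection of $x$ onto $\mathcal K$. Put

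$$\phi_{\rm FB}(x,y)=(x^2+y^2)^{1/2}-x-y,\qquad \psi_{\rm FB}(x,y)=\tfrac12\|\phi_{\rm FB}(x,y)\|^2 .$$

Extending a construction of Yamada, Yamashita and Fukushima [15] for the nonnegative orthant, Chen [2] introduced, for $\alpha\ge0$,

$$\psi_\alpha(x,y)=\frac\alpha2\|(x\circ y)_+\|^2+\psi_{\rm FB}(x,y),\qquad f(\zeta)=\psi_\alpha(F(\zeta),\zeta). \tag{2}$$

His main result, stated as Propositions 3.1, 3.2, 4.1 and 4.2 of [2], has three parts.

- The functions $\psi_\alpha$ and $f$ are continuously differentiable, $\nabla\psi_\alpha$ is explicit, and the zeros of $f$ are the solutions of (1).
- If $\alpha>0$, $F$ is strongly monotone and (1) is solvable, then $f$ gives a global error bound.
- If $\alpha>0$, $F$ is monotone and (1) is strictly feasible, then $f$ has bounded level sets.

We prove all four propositions under the same hypotheses and keep their numbers. One term in the boundary gradient formula of [2] is incorrect as printed, and we prove the corrected version (see Remark 3.1).

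Much of the work behind [2] is contained in lemmas quoted from Chen and Tseng [4]. The hardest is the smoothness of $\psi_{\rm FB}$, because the square root is not differentiable on the boundary of $\mathcal K$. In [4], differentiability and continuity of the gradient are established separately, by coordinate estimates that depend on the position of $x^2+y^2$ in the cone. Chen, Sun and Sun [3] later showed that the gradient is Lipschitz continuous. The semidefinite case was treated by Tseng [14] and by Sim, Sun and Ralph [13]. General symmetric cones were treated by Kong, Tunçel and Xiu [10] and by Pan and Chen [12].

Our proof rests on the linear equation

$$z\circ v=\phi_{\rm FB}(x,y),\qquad z=(x^2+y^2)^{1/2}.$$

Even when it is singular, this equation has a solution in a fixed ball, and the products $x\circ v$ and $y\circ v$ are the same for all solutions. These products are therefore continuous, and they turn out to give the gradient. Both properties of the equation follow from the inclusions $z\pm x,\ z\pm y\in\mathcal K$. The same inclusions yield the zero set, the error bound and the bound on the level sets.

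Several ingredients are borrowed. The inclusions are known [7, 8], and we prove them by the classical eigenvector argument for the matrix square root and the Lyapunov equation (see [1]). The regularization $(x^2+y^2+te)^{1/2}$ and its derivative appear in [7]. As we recall, regularization and bounds on the inverse of multiplication by $z$ are also used in the work on Lipschitz gradients cited above, and we claim neither device as new. Deducing smoothness from the single-valuedness of an apparently multivalued gradient is in the spirit of Facchinei and Soares [5] for the orthant. Our contribution is to combine these ideas so that no expansion at a boundary point is needed.

## 2 Preliminaries

Let $L_x$ be the matrix of $u\mapsto x\circ u$. It is block diagonal, with blocks $\begin{bmatrix}x_1&x_2^T\\ x_2&x_1I\end{bmatrix}$. We use only the following elementary facts about $\mathcal K$; see [6, 7].

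**(F1)** The product is commutative, $L_x$ is symmetric, and $\langle x\circ y,e\rangle=\langle x,y\rangle$. The cone $\mathcal K$ is self-dual and contains all squares. The matrix $L_x$ is positive semidefinite for $x\in\mathcal K$ and positive definite for $x\in\operatorname{int}\mathcal K$. If the closed ball of radius $\delta$ about $x$ lies in $\mathcal K$, then self-duality gives $\langle x,u\rangle\ge\delta\|u\|$ for all $u\in\mathcal K$.

**(F2)** Every $x$ has a spectral factorization $x=\sum_i\lambda_ic_i$. The $c_i$ are nonzero, mutually orthogonal elements of $\mathcal K$ with

$$c_i^2=c_i,\qquad c_i\circ c_j=0\quad(i\ne j),\qquad \textstyle\sum_ic_i=e .$$

We call $(\lambda_i,c_i)$ a *spectral pair* of $x$. A block of dimension at least two contributes the values $x_1\pm\|x_2\|$ and the vectors $\frac12(1,\pm\omega)$, where $\omega$ is a unit vector with $x_2=\|x_2\|\omega$. A block of dimension one contributes the value $x_1$ and the vector $1$. The point $x$ lies in $\mathcal K$ (respectively, $\operatorname{int}\mathcal K$) exactly when all $\lambda_i\ge0$ (respectively, $\lambda_i>0$). For $x\in\mathcal K$, the unique square root in $\mathcal K$ is $\sum_i\sqrt{\lambda_i}\,c_i$.

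**(F3)** The projection is continuous, $x=x_+-(-x)_+$, and $\langle x,x_+\rangle=\|x_+\|^2$. In particular, $\operatorname{dist}(x,\mathcal K)=\|(-x)_+\|$, and $\langle x,u\rangle\le\langle x_+,u\rangle$ for all $u\in\mathcal K$.

The square root is continuous on $\mathcal K$. Indeed, if $w^k\to w$ in $\mathcal K$, then $\|(w^k)^{1/2}\|^2=\langle w^k,e\rangle$ is bounded, and every cluster point of the roots is a square root of $w$ in $\mathcal K$.

If $(\lambda,c)$ is a spectral pair of $p$, then $p\circ c=\lambda c$, so the symmetry of $L_p$ gives

$$\langle p\circ q,c\rangle=\lambda\langle q,c\rangle\qquad\text{for all }q\in\mathbb R^n. \tag{3}$$

**Lemma 2.1** *Let $z\in\mathcal K$ and $x\in\mathbb R^n$ satisfy $z^2-x^2\in\mathcal K$. Then:*

*(a) $z-x\in\mathcal K$ and $z+x\in\mathcal K$.*

*(b) If $z\circ u=0$, then $x\circ u=0$.*

**Proof.** (a) Let $(\lambda,c)$ be a spectral pair of $p=z-x$. Since $z^2-x^2=p\circ(2z-p)$, identity (3) gives

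$$0\le\langle z^2-x^2,c\rangle=2\lambda\langle z,c\rangle-\lambda^2\|c\|^2 .$$

As $\langle z,c\rangle\ge0$, this rules out $\lambda<0$. Hence $z-x\in\mathcal K$. Replacing $x$ by $-x$ gives $z+x\in\mathcal K$.

(b) By (a), $L_{z+x}$ and $L_{z-x}$ are positive semidefinite. Their sum $2L_z$ annihilates $u$, so each of them does, and so does their difference $2L_x$. □

## 3 The merit function and its smoothness

We begin with the Fischer–Burmeister term. For $x,y\in\mathbb R^n$ and $t\ge0$, put

$$z=(x^2+y^2+te)^{1/2},\qquad \phi=z-x-y. \tag{4}$$

Both vectors are continuous in $(x,y,t)$, and Lemma 2.1 applies to the pairs $(z,x)$ and $(z,y)$.

**Lemma 3.1** *Let $z$ and $\phi$ be given by (4). Then:*

*(a) The equation $z\circ v=\phi$ has a solution with $\|v\|\le3\|e\|$.*

*(b) The vector $G(x,y,t)=(x\circ v-\phi,\ y\circ v-\phi)$ is the same for all solutions $v$, and $G$ is continuous on $\mathbb R^n\times\mathbb R^n\times[0,\infty)$.*

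*(c) The function $\psi_{\rm FB}$ is continuously differentiable, with $\nabla\psi_{\rm FB}(x,y)=G(x,y,0)$.*

**Proof.** (a) For $t>0$ we have $z\in\operatorname{int}\mathcal K$, so $v=L_z^{-1}\phi$ exists. If $(\lambda,c)$ is a spectral pair of $v$, then (3) gives

$$\lambda\langle z,c\rangle=\langle\phi,c\rangle=\langle z,c\rangle-\langle x,c\rangle-\langle y,c\rangle .$$

Here $\langle z,c\rangle>0$, and Lemma 2.1(a) shows that $|\langle x,c\rangle|$ and $|\langle y,c\rangle|$ are at most $\langle z,c\rangle$. Thus $|\lambda|\le3$, and $\|v\|\le3\|e\|$ by (F2). For $t=0$, take a cluster point of these solutions as $t\downarrow0$.

(b) Two solutions differ by a vector $u$ with $z\circ u=0$. By Lemma 2.1(b), $x\circ u=y\circ u=0$, so $G$ is well defined.

Let $(x^k,y^k,t_k)\to(x,y,t)$, and choose solutions $v^k$ as in (a). They are bounded, and each of their cluster points solves the equation at $(x,y,t)$. Hence the sequence $G(x^k,y^k,t_k)$ is bounded and has $G(x,y,t)$ as its only cluster point. This proves continuity.

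(c) Let $\Psi_t(x,y)=\frac12\|\phi\|^2$, and fix $t>0$. The squaring map has the invertible derivative $2L_z$ at $z\in\operatorname{int}\mathcal K$. By the inverse function theorem, $z$ is a smooth function of $(x,y)$, with $z\circ dz=x\circ dx+y\circ dy$. Therefore

$$\langle\phi,dz\rangle=\langle z\circ v,dz\rangle=\langle v,z\circ dz\rangle=\langle x\circ v,dx\rangle+\langle y\circ v,dy\rangle .$$

Since $d\Psi_t=\langle\phi,dz-dx-dy\rangle$, this says that $\nabla\Psi_t=G(\cdot,\cdot,t)$.

Both $\phi$ and $G$ are jointly continuous up to $t=0$. Hence, as $t\downarrow0$, we have $\Psi_t\to\psi_{\rm FB}$ and $\nabla\Psi_t\to G(\cdot,\cdot,0)$ uniformly on compact sets. It follows that $\psi_{\rm FB}$ is continuously differentiable with gradient $G(\cdot,\cdot,0)$. □

From now on $t=0$, so that $z=(x^2+y^2)^{1/2}$ and $\phi=\phi_{\rm FB}(x,y)$. Lemma 2.1(a) gives

$$x+\phi=z-y\in\mathcal K,\qquad y+\phi=z-x\in\mathcal K. \tag{5}$$

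**Proposition 3.1** *Let $\psi_\alpha$ be given by (2), with $\alpha\ge0$. Then:*

*(a) $\psi_\alpha$ is nonnegative.*

*(b) $\psi_\alpha(x,y)=0\iff x,y\in\mathcal K,\ x\circ y=0\iff x,y\in\mathcal K,\ \langle x,y\rangle=0$.*

*(c) $\psi_\alpha$ is continuously differentiable on $\mathbb R^n\times\mathbb R^n$. For any solution $v$ of $z\circ v=\phi$,*

$$\nabla_x\psi_\alpha(x,y)=\alpha\,y\circ(x\circ y)_++x\circ v-\phi. \tag{6}$$

*(d) In particular, $\nabla\psi_\alpha(0,0)=0$. If $x^2+y^2\in\operatorname{int}\mathcal K$, then*

$$\nabla_x\psi_\alpha(x,y)=\alpha L_y(x\circ y)_++(L_xL_z^{-1}-I)\phi. \tag{7}$$

*If $\mathcal K=\mathcal K^n$, $(x,y)\ne(0,0)$ and $x^2+y^2\notin\operatorname{int}\mathcal K$, then $x_1^2+y_1^2>0$ and*

$$\nabla_x\psi_\alpha(x,y)=4\alpha\max\{x_1y_1,0\}\,y+\Big(\frac{x_1}{\sqrt{x_1^2+y_1^2}}-1\Big)\phi. \tag{8}$$

*Interchanging $x$ and $y$ on the right of (6)–(8) gives $\nabla_y\psi_\alpha(x,y)$. For a product of cones, (d) applies block by block.*

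**Proof.** (a) Both terms in (2) are nonnegative.

(b) If $\psi_\alpha(x,y)=0$, then $\phi=0$. Thus $x,y\in\mathcal K$ by (5), and squaring $z=x+y$ gives $x\circ y=0$. Conversely, if $x,y\in\mathcal K$ and $x\circ y=0$, then $x+y$ is the square root of $x^2+y^2$ in $\mathcal K$, so both terms in (2) vanish.

By (F1), $x\circ y=0$ implies $\langle x,y\rangle=0$. Conversely, let $x,y\in\mathcal K$ be orthogonal, and factor $y=\sum_i\lambda_ic_i$. Then $0=\sum_i\langle c_i,\lambda_iL_xc_i\rangle$, and each $\lambda_iL_x$ is positive semidefinite. Hence $\lambda_iL_xc_i=0$ for every $i$, and summing gives $x\circ y=0$.

(c) The function $g(w)=\frac12\|w_+\|^2$ has the continuous gradient $w_+$. This is classical [11], and we include the argument. By (F3),

$$2g(w)+\langle h,w_+\rangle=\langle w+h,w_+\rangle\le\langle(w+h)_+,w_+\rangle\le g(w+h)+g(w).$$

Using this also with $w$ and $w+h$ interchanged, we get

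$$\langle w_+,h\rangle\le g(w+h)-g(w)\le\langle(w+h)_+,h\rangle,$$

and the claim follows from the continuity of the projection. Now apply the chain rule to $\alpha g(x\circ y)$ and add the gradient from Lemma 3.1(c).

(d) At the origin take $v=0$, and for (7) take $v=L_z^{-1}\phi$.

Under the hypotheses of (8), $z_1=\|z_2\|>0$, so $z^2=2z_1z$. Such a vector spans an extreme ray of $\mathcal K^n$, by the equality case of the triangle inequality. Since $2z=(z+x)+(z-x)$, Lemma 2.1(a) forces $x=az$ for a scalar $a$, and likewise $y=bz$. From $x^2+y^2=z^2$ we get $a^2+b^2=1$. Thus $z_1=\sqrt{x_1^2+y_1^2}$ and $a=x_1/z_1$. As $\phi=(1-a-b)z$, we may take $v=(1-a-b)e$. Then $x\circ v=a\phi$ and

$$y\circ(x\circ y)_+=\max\{ab,0\}\,b\,z\circ z^2=4z_1^2\max\{ab,0\}\,y=4\max\{x_1y_1,0\}\,y .$$

Substitution into (6) gives (8).

The last two assertions hold because $\psi_\alpha$ is symmetric in $x$ and $y$ and is a sum over the blocks. □

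**Remark 3.1** In formula (18) of [2], the first term of (8) is printed as $2\alpha|x_1|(y_+)^2$. This agrees with (8) for $x_1\ge0$, but can fail for $x_1<0$. For example, let $y=(1,1)$ and $x=-y$. Then $(x\circ y)_+=0$, so the penalty term is at its minimum and has zero gradient. The printed expression equals $\alpha(4,4)$. The same correction applies to $\nabla_y\psi_\alpha$, and the other propositions of [2] are unaffected.

**Proposition 3.2** *Let $F$ be continuously differentiable and $\alpha\ge0$. Then $f$ is nonnegative and continuously differentiable, and its zeros are exactly the solutions of (1). If (1) is solvable, these are also exactly the global minimizers of $f$.*

**Proof.** Apply Proposition 3.1 at $(F(\zeta),\zeta)$ and use the chain rule. If (1) is solvable, the minimum value of $f$ is $0$. □

## 4 Global error bound and level sets

In this section $\alpha>0$, and we assume that for some $\rho\ge0$,

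$$\langle F(\zeta)-F(\xi),\zeta-\xi\rangle\ge\rho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi\in\mathbb R^n. \tag{9}$$

This is monotonicity when $\rho=0$ and strong monotonicity when $\rho>0$. Put

$$r(\zeta)=\|(F(\zeta)\circ\zeta)_+\|+\|(-F(\zeta))_+\|+\|(-\zeta)_+\|,\qquad \kappa=\sqrt2\Big(\frac1{\sqrt\alpha}+2\Big).$$

We expand (9) as in [2, 4], but keep the term $\langle F(\xi),\zeta_+\rangle$. One inequality then gives both remaining propositions.

**Lemma 4.1** *Let $\alpha>0$ and $\zeta\in\mathbb R^n$. Then:*

*(a) $r(\zeta)\le\kappa f(\zeta)^{1/2}$.*

*(b) If (9) holds, $\xi\in\mathcal K$ and $C=\max\{\|e\|,\|\xi\|,\|F(\xi)\|\}$, then*

$$\rho\|\zeta-\xi\|^2+\langle F(\xi),\zeta_+\rangle\le\langle F(\xi),\xi\rangle+C\,r(\zeta). \tag{10}$$

**Proof.** Write $x=F(\zeta)$ and $y=\zeta$.

(a) By (2), the first term of $r(\zeta)$ is at most $(2f(\zeta)/\alpha)^{1/2}$. The other two are the distances from $x$ and $y$ to $\mathcal K$. By (5), each is at most $\|\phi\|\le(2f(\zeta))^{1/2}$.

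(b) Expand (9), using $\langle x,y\rangle=\langle x\circ y,e\rangle$ and $y=y_+-(-y)_+$. This gives

$$\rho\|y-\xi\|^2+\langle F(\xi),y_+\rangle-\langle F(\xi),\xi\rangle\le\langle x\circ y,e\rangle+\langle -x,\xi\rangle+\langle(-y)_+,F(\xi)\rangle .$$

Since $e,\xi\in\mathcal K$, (F3) lets us replace $x\circ y$ and $-x$ on the right by their projections. The Cauchy–Schwarz inequality then bounds the right side by $C\,r(\zeta)$. □

**Proposition 4.1** *Let $\alpha>0$, let $F$ be strongly monotone with modulus $\rho>0$, and let $\zeta^*$ solve (1). Put $\tau=\rho/\max\{\|e\|,\|\zeta^*\|,\|F(\zeta^*)\|\}$. Then*

$$\tau\|\zeta-\zeta^*\|^2\le r(\zeta)\le\sqrt2\Big(\frac1{\sqrt\alpha}+2\Big)f(\zeta)^{1/2}\qquad\text{for all }\zeta\in\mathbb R^n .$$

**Proof.** Take $\xi=\zeta^*$ in (10). Since $\langle F(\zeta^*),\zeta^*\rangle=0$ and $\langle F(\zeta^*),\zeta_+\rangle\ge0$, the first inequality follows. The second is Lemma 4.1(a). □

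For a single cone $\|e\|=1$. The constant $\tau$ is therefore at least as large as the one in [2], which has $\sqrt2$ in this position.

**Proposition 4.2** *Let $\alpha>0$, let $F$ be monotone, and let $\xi$ satisfy $\xi,F(\xi)\in\operatorname{int}\mathcal K$. Then $\{\zeta\in\mathbb R^n\mid f(\zeta)\le\gamma\}$ is bounded for every $\gamma\ge0$.*

**Proof.** By (F1), there is $\delta>0$ with $\langle F(\xi),u\rangle\ge\delta\|u\|$ for all $u\in\mathcal K$. If $f(\zeta)\le\gamma$, then Lemma 4.1 with $\rho=0$ gives

$$\|\zeta\|\le\|\zeta_+\|+r(\zeta)\le\frac{\langle F(\xi),\xi\rangle}{\delta}+\Big(1+\frac C\delta\Big)\kappa\sqrt\gamma .\qquad\square$$

## 5 Concluding Remarks

The core of the proof is identity (3), used once to show that $z\pm x\in\mathcal K$ and once to bound $v$. This replaces the boundary identities, the smoothness theorem and the two growth lemmas that [2] takes from [4]. The argument also avoids the differentiability theory of spectral functions, the three-case estimate of $\langle x,y\rangle$, and the analysis of spectral values along unbounded sequences. The last of these gives way to an explicit radius for each level set.

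Beyond (F1)–(F3), coordinates were used only to rewrite (6) as (8). Those three facts hold in every Euclidean Jordan algebra with an associative inner product [6, 9]. Hence, apart from formula (8), the four propositions and their proofs hold unchanged for all symmetric cones. The smoothness of $\psi_{\rm FB}$ in that generality was already known [10, 12].
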